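# The Optimal Rate of Acceleration under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We use a system of coupled particles to determine how fast first-order methods can minimize an $L$-smooth convex function with $\mu$-quadratic growth around its minimizer. For large $L/\mu$, the optimal error after $n$ rounds of simultaneous gradient queries decays like $\exp(-(c_\star+o(1))n\sqrt{\mu/L})$. Here $c_\star\approx0.8544$ is given by the Lane–Emden equation of index three. We give both an algorithm and a matching lower bound for all deterministic methods. With one gradient per round we obtain the constant $c_1\approx0.830$, even when the minimizer is not unique. The best earlier constants were $0.8284$ for a unique minimizer and $0.5203$ in general.

## 1 Introduction

We consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex and $L$-smooth, and grows at least quadratically, with modulus $\mu$, away from its set of minimizers $X^*$. This quadratic growth (QG) condition is weaker than strong convexity, but still allows rates of the form $\exp(-cn/\sqrt\kappa)$ with $\kappa=L/\mu$. We call $c$ the *exponent* and ask how large it can be.

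Yang, Arora, Braverman and Zhao (2016) model Nesterov's accelerated gradient method as a damped oscillator. Under convexity and QG around a single minimizer, their Lyapunov criterion gives the exponent $2/5$ in the continuous-time approximation. For a unique minimizer, Aujol, Dossal and Rondepierre (2023) proved $2-\sqrt2$ for a discrete algorithm, and Wang and Peypouquet (2025) raised this to $2(\sqrt2-1)$.

A second line of work drops uniqueness. Restarting Nesterov's method gives $1/e$ (Necoara et al., 2019). Restarting the optimized gradient method gives $\sqrt2/e$, by an argument of Kim and Fessler (2018) that needs only QG. Aujol, Dossal, Labarrière and Rondepierre (2024) reach $1/2$ with constant momentum, including for composite objectives.

To our knowledge, the best known ceiling on the exponent is $2$, inherited from the strongly convex subclass (Drori and Taylor, 2022).

**Our Contribution (I):** We find the optimal exponent when several gradients may be evaluated in each round. Let $\theta$ be the **Lane–Emden function**, defined by
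$$\theta''+\tfrac2s\theta'+\theta^3=0,\qquad \theta(0)=1,\quad\theta'(0)=0.$$
Let $s_*$ be the first critical point of $s\theta(s)$ on $(0,\infty)$, and set
$$c_\star=\frac1{s_*\theta(s_*)}\approx0.8544 .$$
For a unique minimizer, every $c<c_\star$ is achieved by a number of particles that depends only on $c$ (Theorem 3). No deterministic method achieves any $c>c_\star$, however many queries it makes per round (Theorem 5).

**Our Contribution (II):** With **one gradient per round** and an **arbitrary set of minimizers**, we achieve every exponent below
$$c_1=\frac{\ln(5/2)}{3\sqrt2\,I}\approx0.830,\qquad I=\int_{1/\sqrt5}^1\frac{dv}{\sqrt{3+5v^4}}$$
(Theorem 4). This exceeds $2(\sqrt2-1)$ and is within 3% of the ceiling $c_\star$. We do not determine the optimal exponent for one gradient per round. Table 1 summarizes the results.

*Table 1: Exponents as $\kappa\to\infty$.*

| Setting | Best earlier result | This paper |
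|---|---|---|
| Unique minimizer, several gradients per round | $0.8284$ | $c_\star\approx0.8544$ |
| Unique minimizer, one gradient per round | $0.8284$ | $c_1\approx0.830$ |
| Any $X^*$, one gradient per round | $0.5203$ | $c_1\approx0.830$ |
| Any $X^*$, composite objective (Appendix A) | $0.5$ | $c_1/\sqrt2\approx0.587$ |
| Ceiling for deterministic methods | $2$ | $c_\star\approx0.8544$ |

Recently, Pokutta and Stellato (2026) and Pasechnyuk-Vilensky and Takáč (2026) determined the exact rates of particular momentum methods under strong convexity. Our question concerns a larger function class and the best possible method.

We now state the assumptions and the model.

**Assumption 1** ($L$-smooth and convex). The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $X^*\neq\emptyset$.

**Assumption 2** ($\mu$-QG). For all $x$, $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$.

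A *method with $P$ queries per round* knows $L$, $\mu$ and a starting point $x^{(0)}$. In each round it chooses at most $P$ points, deterministically from the earlier answers, and receives $f$ and $\nabla f$ at them. This is the parallel oracle model of Nemirovski (1994), and $P=1$ is the usual model. After $n$ rounds the method outputs $x^{(n)}$. It *achieves the exponent* $c>0$ if there are constants $K$ and $\kappa_0$ such that
$$f(x^{(n)})-f^*\le K e^{-cn/\sqrt\kappa}\big(f(x^{(0)})-f^*\big)$$
for all $\kappa\ge\kappa_0$, all $d$, $n$ and $x^{(0)}$, and all $f$ in the class considered.

Throughout, we normalize $L=1$ and $f^*=0$, so that $\mu=1/\kappa$.

## 2 From One Oscillator to Many Particles

Our algorithms commute with translations, so in their analysis we assume $0\in X^*$.

### 2.1 A Physical System: Particles Coupled to a Hub

Particles $x_1,\dots,x_P$ relax toward a hub $z$ at individual rates $\alpha_i(t)\ge0$. The hub receives their forces and is tied to them by springs:
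$$\dot x_i=\alpha_i(z-x_i),\qquad D\dot z=\sum_i\alpha_i\big[C_i(x_i-z)-A_i\nabla f(x_i)\big].$$
The positive weights obey $\dot A_i=\alpha_iA_i$, $\dot C_i=2\alpha_iC_i$ and $D=\sum_iC_i$. For one particle, eliminating $z$ gives a damped oscillator with time-dependent coefficients. Differentiation and convexity give
$$\frac d{dt}\sum_i\Big[A_if(x_i)+\frac{C_i}2\big(\|z\|^2-\|x_i\|^2\big)\Big]=\sum_i\alpha_iA_i\big[f(x_i)-\langle\nabla f(x_i),x_i\rangle\big]\le0 .$$

The criterion of Yang et al. adds a nonnegative term to the potential energy. Here the added term is indefinite, as in Aujol et al. (2023), and QG compensates for its negative part. The new feature is that different particles can use up this compensation at different times.

### 2.2 A Unified Discrete Scheme

A *schedule* consists of initial weights $A_{i,0},C_{i,0}>0$ and numbers $\tau_{i,k}\in[0,1)$ for $0\le k<N$. We usually omit the step index $k$ and mark updated quantities with $+$.

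Particle $i$ *moves* in a step if $\tau_i>0$. In that case we set
$$C_i^+=\frac{C_i}{(1-\tau_i)^2},\qquad b_i=\frac{\tau_iA_i}{1-\tau_i},\qquad A_i^+=A_i+b_i-C_i^+ .\tag{1}$$
Otherwise it *rests*: its weights are unchanged and $b_i=0$. In both cases let
$$a_i=A_i^+-A_i,\qquad \beta_i=\tau_i(1-\tau_i)C_i^+,\qquad \beta=\sum_i\beta_i,\qquad D=\sum_iC_i.$$

An *epoch* with input $x_{\rm in}$ first places $z$ and all $x_i$ at $x_{\rm in}-\nabla f(x_{\rm in})$. It then performs $N$ steps of
$$\begin{aligned}
\zeta&=\frac{Dz+\sum_i\beta_ix_i}{D+\beta},& y_i&=(1-\tau_i)x_i+\tau_i\zeta,\\
x_i^+&=y_i-g_i,& z^+&=\zeta-\frac1{D^+}\sum_ib_ig_i .
\end{aligned}\tag{2}$$
Here $g_i=\nabla f(y_i)$ for a moving particle and $g_i=0$ for a resting one. The output is
$$x_{\rm out}=\frac{\sum_i\pi_ix_{i,N}}{\sum_i\pi_i},\qquad \pi_i=A_{i,N}-\frac{C_{i,N}}\mu .$$
An epoch takes $N+1$ rounds.

We call a schedule *coherent* if a particle that has rested never moves again, and all particles moving in a step have the same $\tau_i$. The moving particles then share one position, so one gradient per round suffices.

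### 2.3 Sufficient Conditions for Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\pi_i\ge0$ for all $i$, that $\sum_i\pi_i>0$, and that in every step*
$$b_i\ge D^+\ \text{ for each moving particle},\qquad \sum_i\frac{b_i^2}{A_i^+}\le2D^+.\tag{3}$$
*If the minimizer is unique, or if the schedule is coherent, then*
$$f(x_{\rm out})\le\frac{\sum_iA_{i,0}}{\sum_i\pi_i}\,f(x_{\rm in}).$$

*Proof.* The first condition in (3) gives $a_i\ge0$, so all weights stay positive.

*Step 1: one gradient step.* To a query point $y$ with $g=\nabla f(y)$, associate
$$x=y-g,\qquad F=f(y)-\tfrac12\|g\|^2 .$$
This corrected value is standard in analyses of the optimized gradient method (Park et al., 2023). Smoothness gives $f(x)\le F\le f(y)$.

Let $(y',g',x',F')$ belong to another point. Smooth convex functions satisfy
$$f(y')\ge f(y)+\langle g,y'-y\rangle+\tfrac12\|g-g'\|^2$$
(Nesterov, 2004, Theorem 2.1.5). This rearranges to
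$$F\le F'+\langle g,y-x'\rangle-\|g\|^2.\tag{4}$$
Let $\sigma(v)=\sup_{x^*\in X^*}\langle v,x^*\rangle$, a nonnegative sublinear function. Letting $y'$ range over $X^*$ in (4) gives
$$F\le\langle g,y\rangle-\sigma(g)-\|g\|^2.\tag{5}$$
In particular, $\sigma(g)$ is finite.

*Step 2: the energy decreases.* Let $F_i$ be the corrected value from the query that produced $x_i$, and define
$$\mathcal E=\sum_i\Big[A_iF_i-\frac{C_i}2\|x_i\|^2\Big]+\frac D2\|z\|^2 .$$
For a moving particle, add (4) with weight $A_i$ and (5) with weight $a_i$:
$$A_i^+F_i^+\le A_iF_i+\langle g_i,A_i^+y_i-A_ix_i\rangle-a_i\sigma(g_i)-A_i^+\|g_i\|^2 .$$
We have $\|x_i^+\|^2\ge\|y_i\|^2-2\langle g_i,y_i\rangle$, and (1) gives $(A_i^++C_i^+)y_i=A_ix_i+b_i\zeta$. Therefore
$$A_i^+F_i^+-\frac{C_i^+}2\|x_i^+\|^2\le A_iF_i-\frac{C_i^+}2\|y_i\|^2+b_i\langle g_i,\zeta\rangle-a_i\sigma(g_i)-A_i^+\|g_i\|^2.\tag{6}$$
For a resting particle, (6) is an equality. By Cauchy–Schwarz and (3),
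$$\frac{D^+}2\|z^+\|^2\le\frac{D^+}2\|\zeta\|^2-\sum_ib_i\langle g_i,\zeta\rangle+\sum_iA_i^+\|g_i\|^2.\tag{7}$$
Using $C_i^+(1-\tau_i^2)=C_i+2\beta_i$ and $\sum_i\beta_ix_i=(D+\beta)\zeta-Dz$, we also have
$$\begin{aligned}
D^+\|\zeta\|^2-\sum_iC_i^+\|y_i\|^2&=(D+2\beta)\|\zeta\|^2-2\sum_i\beta_i\langle x_i,\zeta\rangle-\sum_iC_i\|x_i\|^2\\
&=D\|z\|^2-D\|z-\zeta\|^2-\sum_iC_i\|x_i\|^2 .
\end{aligned}\tag{8}$$
Together, (6)–(8) give $\mathcal E^++\sum_ia_i\sigma(g_i)\le\mathcal E$. The quadratic terms of $\mathcal E$ cancel at the start of the epoch, so
$$\mathcal E_N+\sum_{i,k}a_{i,k}\sigma(g_{i,k})\le\sum_iA_{i,0}\,f(x_{\rm in}).\tag{9}$$

*Step 3: quadratic growth.* For every $v$,
$$\frac{F_i}\mu\ge\frac12\operatorname{dist}(x_i,X^*)^2\ge\langle v,x_i\rangle-\frac12\|v\|^2-\sigma(v).$$
For $v=x_i-z$, the right side equals $\frac12\|x_i\|^2-\frac12\|z\|^2-\sigma(x_i-z)$. Hence
$$\mathcal E_N\ge\sum_i\pi_iF_{i,N}-\sum_iC_{i,N}\,\sigma(x_{i,N}-z_N).$$
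By (9) and the convexity of $f$, it remains to show that
$$\sum_iC_{i,N}\,\sigma(x_{i,N}-z_N)\le\sum_{i,k}a_{i,k}\sigma(g_{i,k}).\tag{10}$$
If the minimizer is unique, then $\sigma=0$ and we are done.

*Step 4: coherent schedules.* Steps in which no particle moves change nothing, so we discard them. Let $\bar x_k$ and $g_k$ be the common position and gradient of the moving particles. Treat the $g_k$ as formal symbols. Differences of iterates are then linear combinations of the $g_k$, with coefficients determined by the schedule. By (2),
$$\bar x-\zeta=\frac{D(\bar x-z)}{D+\beta},\qquad \bar x-\bar x^+=\tau(\bar x-\zeta)+g,$$
$$\bar x^+-z^+=(1-\tau)(\bar x-\zeta)+\Big(\frac{\sum_ib_i}{D^+}-1\Big)g .$$
By (3) and induction, $\bar x_k-z_k$ and $\bar x_k-\bar x_{k+1}$ have nonnegative coefficients. Each $x_{i,N}$ equals some $\bar x_k$. Thus $x_{i,N}-z_N=\sum_kh_{ik}g_k$ with all $h_{ik}\ge0$.

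Since $C_i^+(1-\tau_i)=C_i+\beta_i$, (2) also gives the formal identity
$$\sum_iC_i^+(x_i^+-z^+)=\sum_i(C_i+\beta_i)(x_i-\zeta)+\sum_ia_ig_i=\sum_iC_i(x_i-z)+\sum_ia_ig_i .$$
Summing over the steps and comparing coefficients yields $\sum_iC_{i,N}h_{ik}=\sum_ia_{i,k}$. Now (10) follows from the sublinearity of $\sigma$. ∎

Schedules can be designed in continuous time. A *profile* on $[0,T]$ is a finite family of masses $m_i>0$ and Lipschitz functions $q_i:[0,T]\to(0,1]$ with two properties.

- For each $i$ there is $T_i\in[0,T]$ such that $\dot q_i$ is bounded below by a positive constant almost everywhere on $[0,T_i]$, and $q_i$ is constant on $[T_i,T]$.
- For almost every $t$,
$$2\sum_im_i\dot q_i(t)^2\le\sum_im_iq_i(t)^4.\tag{11}$$

The profile is *coherent* if, for almost every $t$, the ratio $\dot q_i/q_i$ is the same for all $i$ with $t<T_i$. Its *gain* is
$$\Lambda=\frac{\sum_im_i\big(q_i(T)^2-q_i(T)^4\big)}{\sum_im_iq_i(0)^2}.$$

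**Proposition 2.** *Let Assumptions 1 and 2 hold. Take a profile with $P$ particles, and let $0<c<(\ln\Lambda)/T$. For a unique minimizer, the exponent $c$ is achieved with $P$ queries per round. If the profile is coherent, $c$ is achieved with one query per round, for any $X^*$.*

*Proof.* Fix $T'>T$ with $cT'<\ln\Lambda$. Let $N=\lfloor T'\sqrt\kappa\rfloor-1$ and $h=T/N$. Then $h^2/\mu\to(T/T')^2<1$ as $\kappa\to\infty$.

Put $k_i=\lfloor T_i/h\rfloor$ and $q_{i,k}=q_i(h\min\{k,k_i\})$, and define
$$\tau_{i,k}=1-\frac{q_{i,k}^2}{q_{i,k+1}^2},\qquad C_{i,k}=\mu m_iq_{i,k}^4,\qquad A_{i,k}=m_iq_{i,k}^2\Big(1+\mu\sum_{l=k+1}^{k_i}q_{i,l}^2\Big).$$
Particle $i$ moves exactly when $k<k_i$, and substitution verifies (1). A coherent profile gives a coherent schedule.

Below, implied constants depend only on the profile and $T'$. Since $\mu N=O(h)$, we have
$$A_{i,k}=(1+O(h))\,m_iq_{i,k}^2,\qquad b_{i,k}=(1+O(h))\,m_i(q_{i,k+1}^2-q_{i,k}^2).$$
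For a moving particle, $b_{i,k}$ is at least a positive constant times $h$, whereas $D_{k+1}=O(h^2)$. Next, Cauchy–Schwarz and (11) give
$$\begin{aligned}
\sum_i\frac{b_{i,k}^2}{A_{i,k+1}}&\le(1+O(h))\,4h\int_{kh}^{(k+1)h}\sum_im_i\dot q_i^2\,dt\\
&\le(1+O(h))\,2h^2\sum_im_iq_{i,k+1}^4=(1+O(h))\,\frac{h^2}\mu\,2D_{k+1}.
\end{aligned}$$
So (3) holds for large $\kappa$.

Finally, $\pi_i=m_i(q_{i,N}^2-q_{i,N}^4)\ge0$, and $\sum_i\pi_i/\sum_iA_{i,0}\to\Lambda$. By Theorem 1, for large $\kappa$ an epoch multiplies $f$ by at most $e^{-cT'}$, using at most $T'\sqrt\kappa$ rounds. Repeating epochs and reporting the latest output achieves $c$ with $K=e^{cT'}$. ∎

## 3 Convergence Rates

By Proposition 2, we only need to find profiles with a large gain.

### 3.1 Convergence Analysis with Several Gradients per Round

Let $u(s)=s\theta(s)$. Then
$$u''=-u^3/s^2,\qquad u(s)=s-s^3/6+O(s^5),\tag{12}$$
and $u$ is analytic at $0$.

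The critical point $s_*$ exists. Otherwise $u$ would be increasing and concave on $(0,\infty)$, with
$$u'(s)\ge\int_s^\infty u(t)^3t^{-2}\,dt\ge u(s)^3/s .$$
The negative function $-1/(2u^2)$ would then tend to $+\infty$, which is impossible. Write $u_*=u(s_*)=1/c_\star$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with a unique minimizer. Every $c\in(0,c_\star)$ is achieved with a number of queries per round that depends only on $c$.*

*Proof.* Multiply (12) by $u$, and separately by $su'$, and integrate by parts over $[0,s_*]$. This gives
$$Z:=\int_0^{s_*}u'^2\,ds=\int_0^{s_*}\frac{u^4}{s^2}\,ds,\qquad \frac Z2=\frac{u_*^4}{4s_*}+\frac Z4 .$$
Hence $Z=u_*^4/s_*$. For $0<s_1\le s_*$, let $Y(s)=u(\min\{s,s_1\})/u_*$. When $s_1=s_*$,
$$\int_0^\infty\frac{Y^4}{s^2}\,ds=\frac{2Z}{u_*^4}=2c_\star^2\int_0^\infty Y'^2\,ds .$$

Fix $c'\in(c,c_\star)$. By continuity, we can fix $s_1<s_*$ such that $Q(t)=Y(e^t)$ satisfies
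$$2c'^2\int_{\mathbb R}e^{-t}Q'^2\,dt<\int_{\mathbb R}e^{-t}Q^4\,dt.\tag{13}$$
Let $\gamma=\int e^{-t}(Q^2-Q^4)\,dt\big/\int e^{-t}Q^2\,dt>0$, and fix $T>0$ with $\gamma e^{c'T}>e^{cT}$. For $\delta>0$ and integers $|i|\le R$, take
$$m_i=\delta e^{i\delta},\qquad q_i(t)=Q(c't-i\delta).$$
These functions have the first property of a profile, because $u'>0$ on $[0,s_1]$.

For $\phi\in\{Q'^2,Q^2,Q^4\}$, the function $e^{-t}\phi(t)$ has bounded variation and decays exponentially at $\pm\infty$. The quantity
$$e^{-c't}\sum_im_i\phi(c't-i\delta)$$
is a truncated Riemann sum for its integral. It therefore converges to that integral, uniformly in $t\in[0,T]$, as $R\to\infty$ and then $\delta\to0$.

For suitable $\delta$ and $R$, the strict inequality (13) thus implies (11), and $\Lambda>e^{cT}$. Proposition 2 completes the proof. ∎

### 3.2 Convergence Analysis with One Gradient per Round

Here the particles travel as a single body, which leaves one of them behind at regular intervals.

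**Theorem 4.** *Let Assumptions 1 and 2 hold, with any set of minimizers. Every $c\in(0,c_1)$ is achieved with one query per round. Moreover, $c_1>0.8298>2(\sqrt2-1)$.*

*Proof.* Let $V$ solve $\dot V=\sqrt{(3+5V^4)/18}$ with $V(0)=5^{-1/2}$. It reaches $1$ at time $T_0=3\sqrt2\,I$.

Fix an integer $M\ge1$ and let $T=MT_0$. Define a continuous increasing function $W$ by
$$W(t)=5^{j/2}\,V\big(t-(j-1)T_0\big)\qquad\text{for }t\in[(j-1)T_0,jT_0],\quad 1\le j\le M.$$
For $0\le i\le M+1$, take $q_i=\min\{1,5^{-i/2}W\}$. Take $m_0=5/3$, and $m_i=(5/2)^i$ for $i\ge1$.

On the $j$-th interval, the particles $i<j$ have $q_i=1$ and total mass $\frac23m_j$. The other $p=M+2-j$ particles have $q_{j+l}=5^{-l/2}V$ for $0\le l<p$. Summing geometric series gives
$$\begin{aligned}
2\sum_im_i\dot q_i^2&=4(1-2^{-p})\,m_j\dot V^2=(1-2^{-p})\,m_j\Big(\frac23+\frac{10}9V^4\Big)\\
&\le m_j\Big(\frac23+\frac{10}9(1-10^{-p})V^4\Big)=\sum_im_iq_i^4 .
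\end{aligned}$$
So this is a coherent profile.

The numerator of its gain is $\frac4{25}m_{M+1}$, and the denominator is at most $\frac53+1$. Hence $\Lambda\ge\frac3{20}(5/2)^M$. Since $c_1=\ln(5/2)/T_0$, Proposition 2 applies for large $M$. The numerical bound is proved in Appendix B. ∎

## 4 A Matching Lower Bound

**Theorem 5.** *For every $c>c_\star$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $n,P\ge1$ and $d\ge n(P+1)+2$. For every deterministic method with $P$ queries per round, some $f$ satisfying Assumptions 1 and 2, with a unique minimizer, has*
$$f(x^{(n)})-f^*\ge\tfrac13\,e^{-cn/\sqrt\kappa}\big(f(x^{(0)})-f^*\big)>0 .$$

We build a function that reveals one coordinate per round. Smoothing a maximum of convex pieces follows Guzmán and Nemirovski (2015), and the adversarial rotation goes back to Nemirovski and Yudin (1983). The new difficulty is to enforce QG everywhere without letting the gradient reveal the minimizer. The Lane–Emden function supplies the radial shape that does this.

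### 4.1 The Radial Potential

For a $C^1$ function $\psi$ on $[1,\infty)$, write
$$B_\psi(w)=\psi(w)-w\psi'(w),\qquad J_\psi(w)=\psi(w)-2(w-1)\psi'(w).$$
We write $t_+=\max\{t,0\}$.

**Lemma 6.** *There is a convex nondecreasing $C^1$ function $\varphi$ on $[1,\infty)$ such that $\varphi(w)=w$ for $w\ge2$, and $(J_\varphi)_+^2=2c_\star^2B_\varphi$ everywhere.*

*Proof.* On $(0,s_*]$, put
$$r=su'/u,\qquad p=u^2/2,\qquad w=2-r(1-r)/p .$$
In this proof a dot denotes $s\,d/ds$. From (12),
$$\dot r=-pw,\qquad\dot p=2rp,\qquad\dot w=w-4r(w-1),\qquad s\frac d{ds}\Big(\frac{u^4}s\dot w\Big)=\frac{4u^4}s\,pw(w-1).$$
As $s\to0$, we have $r\to1$, $p\to0$, $w\to4/3$ and $u^4\dot w/s\to0$. The last identity shows that $\dot w>0$ as long as $w>1$. So $w$ increases strictly from $4/3$ to $w(s_*)=2$.

Define $\varphi(w(s))=2c_\star^2(r^2+pw)$. Since $2r\dot r+\dot pw=0$,
$$\varphi'(w)=2c_\star^2p=(u/u_*)^2,$$
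which increases from $0$ to $1$. Also $\varphi(2)=2$. On this range, $B_\varphi=2c_\star^2r^2$ and $J_\varphi=2c_\star^2r$, which gives the required identity.

Extend $\varphi$ by the constant $2c_\star^2$ on $[1,4/3]$ and by $w$ on $[2,\infty)$. The result is convex, nondecreasing and $C^1$. On the first interval, $B_\varphi=J_\varphi=2c_\star^2$. On the second, $B_\varphi=0$ and $J_\varphi=2-w\le0$. ∎

Fix $c'\in(c_\star,c)$ and $\eta\in(0,\frac12]$ with $2c_\star^2+\eta<2c'^2$. Let $\psi=\varphi+\eta$, $B=B_\psi$ and $J=J_\psi$. Then
$$\psi(w)\ge w,\qquad B\ge\eta,\qquad J\le\psi(1)\le\tfrac52,\qquad J_+^2\le(2c_\star^2+\eta)B.\tag{14}$$
The first three follow from Lemma 6, using convexity and monotonicity. The last is Cauchy–Schwarz applied to $J_+\le\sqrt{2c_\star^2B_\varphi}+\eta$.

**Lemma 7.** *For all sufficiently small $\epsilon>0$, all $w\ge1$ and all $0\le\tau\le\epsilon J(w)_+/(2c'^2)$,*
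$$(1-\tau)\psi(w)\ge(1-\epsilon)\psi(\tilde w),\qquad\text{where}\quad\tilde w=1+\frac{(1-\tau)^2(w-1+\epsilon)}{1-\epsilon}.$$

*Proof.* If $w\ge3$, then $J(w)\le0$. So $\tau=0$ and $\tilde w=w/(1-\epsilon)$, and the left side exceeds the right by $\epsilon\eta$.

For $w\in[1,3]$, we have $\tau=O(\epsilon)$ and $\tilde w-w=\epsilon w-2\tau(w-1)+O(\epsilon^2)$, uniformly. Since $\psi'$ is uniformly continuous, the left side minus the right side equals
$$\epsilon B(w)-\tau J(w)+o(\epsilon)\ \ge\ \epsilon\eta\Big(1-\frac{2c_\star^2+\eta}{2c'^2}\Big)+o(\epsilon),$$
where we used (14). The error is uniform, so this is positive for small $\epsilon$. ∎

### 4.2 The Hard Function

Let $\nu=\mu/(1-\mu)$ and $\epsilon=c'\sqrt\nu$. Take $\kappa$ so large that Lemma 7 applies and
$$\mu\le\tfrac16,\qquad 5\epsilon<4c'^2,\qquad 1-\epsilon\ge e^{-c\sqrt\mu}.$$
These requirements do not involve $n$ or $P$.

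Put $U_k=(1-\epsilon)^k$. Define $\xi\in\mathbb R^{n+1}$ by $\xi_k=\sqrt{2\epsilon U_{k-1}}$ for $1\le k\le n$, and $\xi_{n+1}=\sqrt{2U_n}$. In this section, subscripts on $x$ denote coordinates. For $0\le k\le n$, let
$$S_k=\{x:\ x_j=\xi_j\text{ for all }j>k\},\qquad \Psi_k(v)=\nu U_k\,\psi\Big(1+\frac{\|v\|^2}{2U_k}\Big)\quad(v\in\mathbb R^k).$$
On $S_k$ we have $\|x\|^2=\|x_{\le k}\|^2+2U_k$.

Each $\Psi_k$ is convex and grows quadratically. Its perspective $\lambda\Psi_k(v/\lambda)$ is jointly convex and lower semicontinuous if, at $\lambda=0$, we give it the value $0$ for $v=0$ and $+\infty$ otherwise. For $1\le k\le n$, define
$$H_k(x)=\min\big\{\lambda\Psi_{k-1}(x_{<k}/\lambda):\ 0\le\lambda\le1,\ \lambda\xi_k\ge x_k\big\},$$
with $\min\emptyset=+\infty$. This function is convex by partial minimization, and lower semicontinuous because $\lambda$ ranges over a compact set. It is nonnegative, vanishes at $0$, and depends only on $x_{\le k}$.

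Finally, let
$$G=\max\Big\{\frac\nu2\|\cdot\|^2,H_1,\dots,H_n\Big\},\qquad f_0(y)=\min_x\Big\{G(x)+\frac12\|x-y\|^2\Big\}.$$
The Moreau envelope $f_0$ is convex and $1$-smooth, with $\nabla f_0(y)=y-\operatorname{prox}_G(y)$. It satisfies $f_0(0)=0$ and
$$f_0(y)\ge\frac{\nu}{2(1+\nu)}\|y\|^2=\frac\mu2\|y\|^2 .$$

For $x\in S_k$ and $l>k$, only $\lambda=1$ is feasible in $H_l(x)$. Thus
$$H_l(x)=\nu U_{l-1}\psi\Big(\frac{\|x\|^2}{2U_{l-1}}\Big),\qquad \Psi_k(x_{\le k})=\nu U_k\psi\Big(\frac{\|x\|^2}{2U_k}\Big).$$
The map $U\mapsto U\psi(t/U)$ has derivative $B(t/U)>0$, and $\psi(w)\ge w$. Therefore
$$\max\Big\{\frac\nu2\|x\|^2,H_{k+1}(x),\dots,H_n(x)\Big\}\le\Psi_k(x_{\le k})\qquad\text{for }x\in S_k.\tag{15}$$
In particular, $f_0(\xi)\le G(\xi)\le\nu\psi(1)\le3\mu$.

**Lemma 8.** *If $1\le k\le n$ and $y\in S_{k-1}$, then $\nabla f_0(y)$ is supported on the first $k$ coordinates.*

*Proof.* Let $G_k=\max\{H_1,\dots,H_k\}$ and $x=\operatorname{prox}_{G_k}(y)$. Then $x\in S_k$. We will show that
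$$H_k(x)\ge\Psi_k(x_{\le k}).\tag{16}$$
By (15), this gives $G(x)=G_k(x)$. Since $G\ge G_k$, it follows that $x=\operatorname{prox}_G(y)$, which proves the lemma.

Write $v=x_{<k}$ and $\chi(l)=l\Psi_{k-1}(v/l)$. Let $\lambda$ attain the minimum defining $H_k(x)$. Then $x_k=\lambda\xi_k$. Otherwise, raising $x_k$ to $\lambda\xi_k$ would bring it closer to $y_k=\xi_k$ without increasing $G_k$.

For $l>0$,
$$\chi'(l)=\nu U_{k-1}\,J\Big(1+\frac{\|v\|^2}{2l^2U_{k-1}}\Big)\le\frac52\nu U_{k-1}.$$
If $\lambda=0$, then $v=0$, so $\chi$ is linear and the same bound holds for its right derivative at $0$.

Suppose $\lambda<1$, and raise $x_k$ to $l\xi_k$ with $l\in(\lambda,1]$. This leaves $H_1,\dots,H_{k-1}$ unchanged and increases $G_k$ by at most $(\chi(l)-\chi(\lambda))_+$. Letting $l\downarrow\lambda$, the optimality of $x$ gives
$$\xi_k^2(1-\lambda)\le\chi'(\lambda)_+.\tag{17}$$
This also holds when $\lambda=1$.

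Put $\tau=1-\lambda$. Then (17) gives $\tau\le5\epsilon/(4c'^2)<1$, so $\lambda>0$. With $w=1+\|v\|^2/(2\lambda^2U_{k-1})$, inequality (17) reads $\tau\le\epsilon J(w)_+/(2c'^2)$. Since $\|x_{\le k}\|^2=2\lambda^2U_{k-1}(w-1+\epsilon)$, we have
$$H_k(x)=\nu U_{k-1}(1-\tau)\psi(w),\qquad\Psi_k(x_{\le k})=\nu U_{k-1}(1-\epsilon)\psi(\tilde w).$$
Lemma 7 now gives (16). ∎

### 4.3 Proof of Theorem 5

Translate so that $x^{(0)}=0$. For a matrix $O$ with orthonormal columns $e_1,\dots,e_{n+1}\in\mathbb R^d$, let
$$f(x)=f_0(\xi+O^\top x)+\frac\mu2\|x-OO^\top x\|^2 .$$
This function is convex and $1$-smooth. It has $f^*=0$ and satisfies $\mu$-QG around its unique minimizer $-O\xi$.

We choose the columns as the method runs. Once the queries of round $k$ are announced, choose $e_k$ orthogonal to the earlier columns and to all queries so far. At the end, choose $e_{n+1}$ orthogonal to the earlier columns, to all queries and to $x^{(n)}$. The bound on $d$ makes this possible.

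A query $x$ of round $k$ is orthogonal to $e_k,\dots,e_{n+1}$, so $\xi+O^\top x\in S_{k-1}$. By Lemma 8, $f(x)$ and $\nabla f(x)$ depend only on $e_1,\dots,e_k$. The answers can thus be given in round $k$, consistently with the final $f$.

Since $\xi+O^\top x^{(n)}\in S_n$,
$$f(x^{(n)})\ge\mu U_n\ge\mu e^{-cn\sqrt\mu}.$$
On the other hand, $0<f(0)=f_0(\xi)\le3\mu$. ∎

## 5 Discussion

**Quadratic growth versus strong convexity.** For strongly convex functions the optimal exponent is $2$ (Van Scoy et al., 2018; Drori and Taylor, 2022). By Theorems 3 and 5, assuming only QG around the minimizer multiplies the optimal number of rounds by $2/c_\star\approx2.34$, in the limit of high accuracy and large $\kappa$.

**One equation for both bounds.** In Section 3.1, the function $u$ tells each particle how fast to follow the hub. In Section 4.1, the same function gives the slope $\varphi'=(u/u_*)^2$ of the hardest potential.

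**What remains open.** Theorem 3 saves rounds, not total gradient evaluations, and its number of particles may grow as $c\uparrow c_\star$. With one query per round, or with several queries and an arbitrary $X^*$, our results place the optimal exponent in $[c_1,c_\star]$. The lower bound covers deterministic methods in high dimension only.

## Appendix A: Nonsmooth Composite Objectives

Let $f=f_1+f_2$, where $f_1$ is convex and $1$-smooth, and $f_2$ is proper, closed and convex. Suppose that $X^*\neq\emptyset$ and that $f$ satisfies Assumption 2.

**Corollary 9.** *Every positive exponent below $c_1/\sqrt2$ is achieved with one proximal gradient step per round. For a unique minimizer, every positive exponent $c<c_\star/\sqrt2$ is achieved with a number of such steps per round that depends only on $c$.*

*Proof.* Replace each gradient step, including the first of each epoch, by
$$x=\operatorname{prox}_{f_2}\big(y-\nabla f_1(y)\big),\qquad g=y-x,\qquad F=f(x).$$
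Lemma 2.3 of Beck and Teboulle (2009) gives
$$f(x)\le f(x')+\langle g,y-x'\rangle-\tfrac12\|g\|^2\qquad\text{for all }x'.$$
Hence $F\le f(y)$, and (4) and (5) hold with $\frac12\|g\|^2$ in place of $\|g\|^2$. The proof of Theorem 1 goes through once the second condition in (3) is replaced by $\sum_ib_i^2/A_i^+\le D^+$. In Proposition 2, this condition holds for large $\kappa$ if $T'>\sqrt2\,T$. The profiles of Theorems 3 and 4 then give the result. ∎

Since $c_1/\sqrt2>0.5867>2-\sqrt2$, this also exceeds the composite exponent that Aujol et al. (2023) obtained for a unique minimizer.

## Appendix B: Numerical Values

Let $\rho(v)=(3+5v^4)^{-1/2}$. Its values at the five equally spaced nodes of $[5^{-1/2},1]$ are, to within $10^{-6}$,
$$0.559017,\quad0.527983,\quad0.478320,\quad0.416737,\quad0.353553 .$$
Simpson's rule gives a value below $0.260184$. With $\omega=5v^4/3\ge1/15$,
$$-\rho^{(4)}(v)=\frac{20}{\sqrt3}\cdot\frac{1-48\omega+81\omega^2-10\omega^3}{(1+\omega)^{9/2}}\le\frac{20}{\sqrt3}\cdot\frac{81\omega^2}{(1+\omega)^4}<59 .$$
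So $I$ exceeds the Simpson value by at most $0.553\cdot0.1382^4\cdot59/180<7\cdot10^{-5}$. This gives $I<0.26026$ and $c_1>0.8298$, whereas $2(\sqrt2-1)<0.8285$.

Numerical evaluation of the series $\theta(s)=1-\frac{s^2}6+\frac{s^4}{40}-\frac{19s^6}{5040}+\cdots$ gives $s_*\approx2.162$, $u_*\approx1.1704$ and $c_\star\approx0.8544$. No proof uses these three approximations.
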